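# The Price of Post-hoc Preferences in Multi-Objective Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-objective Markov game, one would like to explore once and then return an equilibrium for whatever preferences the agents later report. With $N$ players and $A$ actions each, the existing method pays for all $A^N$ joint actions. We determine the true dependence on $A$ and on the accuracy $\epsilon$. For fixed $N$ and a fixed number $M$ of objectives, answering all later queries with coarse correlated equilibria takes

$$\epsilon^{-2}\min\{A^N,\ A\,\epsilon^{-N(M-1)}\}$$

episodes, up to logarithms and a polynomial in the number of states and the horizon. The lower bound holds already for linear weights. The upper bound holds simultaneously for all monotone convex preferences, including concave utilities of the expected return and lexicographic orders. For large $A$, we also show that the cost of serving any set of weight profiles is proportional to its packing number, and that equilibrium coverage sets have worst-case size $\tilde\Theta(\epsilon^{-N(M-1)})$. This exponent is twice that of non-interacting agents. The lower bounds rest on a game in which every coarse correlated equilibrium writes the players' weights into the joint action as a parity-check codeword.

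## 1 Introduction

Agents with several objectives often learn how to weigh them only after training has ended. Lin, Tan, He and Wang [1] study this situation in Multi-Objective Markov Games (MOMGs). They show that one exploration phase of $\tilde O(H^4S^2A^N/\epsilon^2)$ episodes supports an approximate equilibrium for every profile of linear weights. They list the exponential factor $A^N$ as a limitation, and they propose nonlinear preferences and correlated solution concepts as next steps.

There are two reasons to hope that the exponential factor can be removed. For one fixed profile, a coarse correlated equilibrium (CCE) can be learned at a cost linear in $A$ [2–5]. For one agent, serving all weights costs little more than serving one [8, 9]. We show that these two savings cannot be combined, and we find how much can be saved. Throughout, $d=N(M-1)$ is the dimension of the space of weight profiles.

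**The Optimal Dependence on Actions and Accuracy.** The cost is governed by $\min\{A^N,A(H/\epsilon)^d\}/\epsilon^2$ (Theorem 3.1). When $A^{N-1}\le(H/\epsilon)^d$, the factor $A^N$ of [1] is necessary, even for CCEs and even with two objectives. Beyond this threshold, the cost grows only linearly in $A$. A learner that explores substantially less must pay for a full single-objective learning problem after the query arrives (Theorem 5.1).

**Nonlinear Preferences at No Extra Cost.** The same budget serves every profile of monotone convex preferences, with no continuity assumption (Theorem 4.1). Here preferences are over expected returns. If concave utilities are instead applied before the expectation, the cost can be exponential in $\epsilon^{-M/2}$ (Proposition 5.3).

**No Sharing Between Preferences.** For large $A$, every set of weight profiles costs as much as learning separately at each point of a net, up to the factors above (Theorem 3.2). Even in a known game, $\tilde\Omega((H/\epsilon)^d)$ policies may be needed to cover all weights (Corollary 5.2).

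**Related work.** The closest result is the upper bound of [1]. For two-player zero-sum games, Liu et al. [6] and Zhang et al. [7] prove that reward-agnostic learning must pay for the product of the action sets. Their queries are entire reward functions, whereas ours have a fixed number of parameters. For one agent, the cost is logarithmic in the length of a reward list [10] and, given a simulator, in the number of objectives [9]. Coverage sets and utility-based equilibria are surveyed in [11]. Existence of equilibria under nonlinear utilities is studied in [12, 13].

Several ingredients of our proofs are borrowed. Describing a preference by its sets of better outcomes follows [14], and fixed points in a space of weights go back to Negishi [15]. Our scoring rule is a mixture of threshold questions, as in [16]. Rewarding one player for matching another is standard in query lower bounds for Nash equilibria [17]. The waiting state and the tree come from [18]. The main new construction is the parity-check game of Lemma B.1. It withstands correlation and needs only one player's worth of redundant actions.

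## 2 Background and Preliminaries

### 2.1 Multi-Objective Markov Games

An MOMG $\mathcal G$ has $N\ge2$ players, $S$ states, horizon $H$, time-dependent transitions, and a fixed initial state. Each player has $A$ actions, so the quantity called $A$ in [1] is our $A^N$. At each step, player $k$ receives a random reward vector in $[0,1]^M$, where $M\ge2$. We put $m=M-1$ and $d=Nm$. The learner chooses joint actions and observes all states and rewards.

A *Markov joint policy* $\pi$ specifies a possibly correlated distribution over joint actions at each step and state. When player $k$ deviates, it follows a Markov policy of its own, independently of the others, who keep their joint marginal.

A *lottery* $\sigma$ is a finitely supported distribution over Markov joint policies. One policy is drawn publicly before the episode, and a deviation may depend on the draw. A single policy is a special case. We write $\mathbf V_k^\sigma\in[0,H]^M$ for the expected return of player $k$, averaged also over the draw.

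For $\Lambda=(\lambda_1,\dots,\lambda_N)\in(\Delta_M)^N$, the scalarized game $\mathcal G_\Lambda$ weights the rewards of player $k$ by $\lambda_k$. A lottery is an *$\epsilon$-CCE* of $\mathcal G_\Lambda$ if $\lambda_k^\top(\mathbf w-\mathbf V_k^\sigma)\le\epsilon$ for every $k$ and every expected return $\mathbf w$ that player $k$ can reach by deviating. Every $\epsilon$-Nash equilibrium in Markov policies is an $\epsilon$-CCE.

The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ treat $N$ and $M$ as fixed. They hide constants and powers of logarithms, both of which may depend on $N$ and $M$.

### 2.2 Two Known Guarantees

**Fact 2.1** (Cui, Zhang and Du [2], tabular algorithm). *In a single-objective Markov game with random rewards in $[0,1]$, a Markov $\epsilon$-CCE can be learned with probability at least $1-\delta$ from $\tilde O(H^6S^2A/\epsilon^2)$ episodes.*

**Fact 2.2** ([1], Theorem 4.1 and its precise form in the appendix). *From $\tilde O(H^4S^2A^N/\epsilon^2)$ episodes one can build an MOMG $\hat{\mathcal G}$ with the following properties, with probability at least $1-\delta$. The expected returns of every product Markov policy in $\hat{\mathcal G}$ and $\mathcal G$ differ by at most $\epsilon$ in each coordinate. For every $\Lambda$, every Nash equilibrium of $\hat{\mathcal G}_\Lambda$ is an $\epsilon$-Nash equilibrium of $\mathcal G_\Lambda$.*

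## 3 Convex Preferences and Post-hoc Queries

### 3.1 Equilibria under Convex Preferences

We describe a preference by the set $\mathcal P(\mathbf v)$ of vectors that are strictly better than $\mathbf v$.

**Definition 3.1 (Convex preference).** A *convex preference* assigns a set $\mathcal P(\mathbf v)\subseteq\mathbb R^M$ to each $\mathbf v\in\mathbb R^M$ so that:

1. $\mathcal P(\mathbf v)$ is convex and does not contain $\mathbf v$;
2. $\mathcal P(\mathbf v)+\mathbb R_+^M\subseteq\mathcal P(\mathbf v)$;
3. $\mathcal P(\mathbf v)\subseteq\mathcal P(\mathbf v')$ whenever $\mathbf v'\le\mathbf v$ coordinatewise.

Examples are linear weights, nondecreasing quasi-concave utilities, lexicographic orders, and Pareto dominance. Completeness and continuity are not required.

**Definition 3.2 ($\epsilon$-equilibrium).** A lottery $\sigma$ is an *$\epsilon$-equilibrium* for $(\mathcal P_1,\dots,\mathcal P_N)$ if no player $k$ has a deviation whose expected return $\mathbf w$ satisfies

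$$\mathbf w-\tfrac\epsilon2\mathbf 1\in\mathcal P_k\big(\mathbf V_k^\sigma+\tfrac\epsilon2\mathbf 1\big).$$

For linear weights, this is exactly an $\epsilon$-CCE. For strict dominance and product policies, it is the $\epsilon$-weak Pareto-Nash equilibrium of [1]. For a utility that is $1$-Lipschitz in the sup norm, it implies that no deviation raises the utility of the expected return by more than $\epsilon$. This last condition is the correlated form of the Scalarized Expected Return (SER) criterion.

### 3.2 The Sample Complexity of Post-hoc Queries

For a class $\mathcal Q$ of preference profiles, consider learners that explore, then receive a query from $\mathcal Q$, and answer it without further data. Let $T^*(\mathcal Q)$ be the least number of episodes with which some learner returns an $\epsilon$-equilibrium with probability at least $0.9$, for every MOMG of the given size and every query.

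Our lower bounds assume

$$A\ge4,\qquad S\ge4NM,\qquad H\ge2\log_2S,\qquad 0<\epsilon\le2^{-26}(NM)^{-3}H.\tag{1}$$

**Theorem 3.1 (All preferences).** *Assume (1), and let $\Phi=\min\{A^N,\ A(H/\epsilon)^{d}\}$. Then*

$$\tilde\Omega\Big(\frac{H^3S\,\Phi}{\epsilon^2}\Big)\le T^*(\text{linear})\le T^*(\text{convex})\le\tilde O\Big(\frac{H^6S^2\,\Phi}{\epsilon^2}\Big).$$

This follows from Theorem 4.1 and from Theorem 5.1 with $T_1=0$.

The learner may know in advance that the weights lie in a nonempty set $\mathcal L\subseteq(\Delta_M)^N$. Identify a profile with its $d$ coordinates $(\lambda_{k,i})_{k\le N,\,i\le m}$. Let $\mathsf{Pack}(\mathcal L)$ be the largest number of points of $\mathcal L$ whose pairwise sup-norm distances exceed $\epsilon/H$.

**Theorem 3.2 (Any set of weights).** *Assume (1) and $A^{N-1}\ge(H/\epsilon)^d$. Then, with hidden factors that do not depend on $\mathcal L$,*

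$$\tilde\Omega\Big(\frac{H^3SA}{\epsilon^2}\,\mathsf{Pack}(\mathcal L)\Big)\le T^*(\mathcal L)\le\tilde O\Big(\frac{H^6S^2A}{\epsilon^2}\,\mathsf{Pack}(\mathcal L)\Big).$$

The proof is in Appendix B.3. For instance, a weight vector shared by all players costs a factor $(H/\epsilon)^{M-1}$. A list of separated profiles costs a factor equal to its length, whereas a single agent pays only the logarithm of the length [10].

## 4 An Algorithmic Solution for All Convex Preferences

The class of convex preferences is infinite-dimensional, so we do not discretize it. We learn equilibria only for a net of linear weights, and we answer each query with a lottery over these policies.

Put $r=\epsilon/(16H)$ and $\operatorname{dist}(\Lambda,\Lambda')=\max_k\|\lambda_k-\lambda_k'\|_1$. Let $\{\Lambda^j\}$ be the profiles whose entries are multiples of $1/\lceil M/r\rceil$. They form an $r$-net of size

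$$\binom{\lceil M/r\rceil+m}{m}^N\le(4e/r)^d\le(176H/\epsilon)^d.$$

Let $\{\mathbf v^i\}$ be a finite $(\epsilon/16)$-net of $[0,H]^M$ in the sup norm. Define probability vectors, continuous in their arguments, by

$$p_j(\Lambda)\propto\big(2r-\operatorname{dist}(\Lambda,\Lambda^j)\big)_+,\qquad \varphi_i(\mathbf v)\propto\big(\epsilon/8-\|\mathbf v-\mathbf v^i\|_\infty\big)_+.$$

**Algorithm 1: Equilibrium Library with Fixed-Point Queries**

*Phase 1: exploration.*

1. For each $j$, learn a Markov $(\epsilon/16)$-CCE $\pi^j$ of $\mathcal G_{\Lambda^j}$.
2. For each $j$ and $k$, compute $\hat{\mathbf V}_k^j\in[0,H]^M$ within $\epsilon/16$ of $\mathbf V_k^{\pi^j}$ in the sup norm.

*Phase 2: planning for a query $(\mathcal P_1,\dots,\mathcal P_N)$.*

3. For each $k$ and $i$, choose $\ell_k^i\in\Delta_M$ with $(\ell_k^i)^\top(\mathbf w-\mathbf v^i)\ge0$ for all $\mathbf w\in\mathcal P_k(\mathbf v^i)$.
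4. Find $\Lambda^*$ such that $\lambda_k^*=\sum_i\varphi_i\big(\sum_jp_j(\Lambda^*)\hat{\mathbf V}_k^j\big)\,\ell_k^i$ for every $k$.
5. Return the lottery that draws $\pi^j$ with probability $p_j(\Lambda^*)$.

**Theorem 4.1.** *Let $0<\epsilon\le H$. Phase 1 can be carried out with*

$$\tilde O\Big(\min\Big\{\frac{H^4S^2A^N}{\epsilon^2},\ \frac{H^6S^2A}{\epsilon^2}\Big(\frac{176H}{\epsilon}\Big)^{d}\Big\}\Big)$$

*episodes so that, with probability at least $1-\delta$, Phase 2 returns an $\epsilon$-equilibrium simultaneously for every profile of convex preferences.*

*Proof sketch (Appendix A).* The returned lottery mixes equilibria for weights near $\Lambda^*$, so no deviation gains much in the direction $\lambda_k^*$. By Step 4, $\lambda_k^*$ is an average of weights that support $\mathcal P_k$ near the lottery's own return. A deviation that violates Definition 3.2 would gain substantially in each of these directions. ∎

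## 5 Lower Bounds

### 5.1 Linear Preferences

We allow the learner to collect further data after it sees the query.

**Theorem 5.1.** *Assume (1), and put*

$$Q=\frac{H}{2^{22}(NM)^3\,\epsilon\,\log_2^3(H/\epsilon)},\qquad K=4^{-N}\min\{A^{N-1},Q^d\}.$$

*Suppose a learner uses at most $T_0$ episodes before the query and at most $T_1$ after it. Suppose that, for every MOMG and every strictly positive $\Lambda$, it returns an $\epsilon$-CCE of $\mathcal G_\Lambda$ with probability at least $0.9$. Then*

$$T_0/K+T_1\ \ge\ SHAQ^2/144 .$$

*This holds even if rewards are deterministic and known, and even if $T_0,T_1$ count calls to a simulator.*

*Proof sketch (Appendix B).* We build a one-step game with at least $K$ queries, each of which forces a different action profile on the first $N-1$ players. Against each such profile, the last player has at least $A/2$ actions that could hide a small bonus. The learner has to test these pairs separately.

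The difficulty is to force so many profiles. A player acting alone can have only $O(\epsilon^{-m/2})$ actions that are each optimal by a margin $\epsilon$ for some weight. To obtain the exponent $m$, we ask each player on which side of certain thresholds its weight lies. The thresholds follow a binary search that is determined by the *other* players' actions.

Actions are sign strings, and each position carries a parity check across all players. Consider the first position at which a profile differs from the intended one. Either some player answers the relevant threshold question wrongly, or the player responsible for that parity check can reduce its fine. In both cases, the players' gains from switching to their intended strings have a positive sum. This holds at every wrong profile, so correlation cannot remove it. ∎

**Remark 5.1.** With $M=2$, $A=8$ and $\epsilon=H/\mathrm{poly}(N)$, the bound on $T_0$ for $T_1=0$ is already exponential in $N$.

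**Remark 5.2.** Given a simulator and deterministic rewards, Li et al. [5] learn a Markov $\epsilon$-CCE from $\tilde O(H^4SA/\epsilon^2)$ calls. With their algorithm in Phase 1, the upper and lower bounds for $A^{N-1}\ge(H/\epsilon)^d$ differ only by a factor $H$ and logarithms.

### 5.2 Equilibrium Coverage Sets

Call a set of Markov joint policies an *$\epsilon$-coverage set* for $\mathcal Q$ if, for every query in $\mathcal Q$, some lottery over the set is an $\epsilon$-equilibrium.

**Corollary 5.2.** *For $\epsilon\le H$, every MOMG has an $\epsilon$-coverage set of size at most $(176H/\epsilon)^d$ for all convex preferences. Under (1) and $A^{N-1}\ge Q^d$, some MOMG requires at least $4^{-N}Q^d=\tilde\Omega((H/\epsilon)^d)$ policies for linear preferences alone.*

The proof is in Appendix B.3. For a single agent, the set of achievable returns is convex, and inscribing a polytope in it gives a coverage set of size $O((H/\epsilon)^{m/2})$ for linear weights [19]. Hence $N$ non-interacting agents need only $O((H/\epsilon)^{d/2})$ joint policies. Strategic interaction doubles the exponent.

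### 5.3 Utilities Applied Before the Expectation

Under the stagewise Expected Scalarized Return (ESR) criterion of [1], a query is a tuple of utilities $(u_k)$. An answer is an $\epsilon$-CCE of the game with rewards $u_k(\mathbf r_{k,h})$. Theorem 4.1 has no analogue for this criterion.

**Proposition 5.3.** *Fix $N$ and $M$. There is $c_0>0$ such that the following holds for all small $\epsilon$ and all $A\ge4$, with $H=2$ and $S=O(\epsilon^{-M/2})$. Answering post-hoc ESR queries for concave, nondecreasing, $1$-Lipschitz utilities with probability at least $0.9$ requires at least*

$$\tfrac A2\min\{A,\ \exp(c_0\epsilon^{-M/2})\}^{N-1}$$

*episodes.*

The proof is in Appendix B.4. In games of the same size, $\tilde O(A)\cdot\mathrm{poly}(1/\epsilon)$ episodes serve the same utilities under SER.

## 6 Conclusion

We determined how the cost of post-hoc equilibrium queries depends on the number of actions and on the accuracy. For CCEs, the factor $A^N$ of [1] is optimal up to the threshold $A^{N-1}\approx(H/\epsilon)^{N(M-1)}$ and avoidable beyond it. All convex preferences can be served at the cost of the linear ones.

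The results have four limitations. The episodic bounds differ by a factor $H^3S$, which is the gap between the single-objective bounds of [2] and [18]. The hidden logarithms are raised to a power $O(d)$. We bound samples and not the time needed for Phase 2. Finally, our lower bounds apply to Nash equilibria, but we do not claim that they are tight for Nash equilibria beyond the threshold.

## Appendix A: Proofs for Section 4

We first prove a deterministic statement about Phase 2 and then count the episodes of Phase 1.

**Lemma A.1 (A linear library serves all convex preferences).** *If Steps 1 and 2 meet their accuracy requirements, then for every profile of convex preferences, Phase 2 is well defined and returns an $\epsilon$-equilibrium.*

*Proof.* If $\mathcal P_k(\mathbf v^i)$ is empty, any $\ell_k^i$ works. Otherwise it is a nonempty convex set that does not contain $\mathbf v^i$, so some nonzero $\ell$ satisfies $\ell^\top(\mathbf w-\mathbf v^i)\ge0$ on it. Property 2 of Definition 3.1 forces $\ell\ge0$, and we normalize. The right-hand side of Step 4 defines a continuous map from $(\Delta_M)^N$ to itself, so Brouwer's theorem provides $\Lambda^*$.

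Let $\sigma$ be the returned lottery. Fix a player $k$ and a deviation with expected return $\mathbf w$, and put $\mathbf v=\mathbf V_k^\sigma$. Then $\mathbf w-\mathbf v=\sum_jp_j(\Lambda^*)\mathbf g^j$, where $\mathbf g^j\in[-H,H]^M$ is the gain of a deviation from $\pi^j$. We have $(\lambda_k^j)^\top\mathbf g^j\le\epsilon/16$, and $\|\lambda_k^*-\lambda_k^j\|_1\le2r$ whenever $p_j(\Lambda^*)>0$. Hence

$$(\lambda_k^*)^\top(\mathbf w-\mathbf v)\le\epsilon/16+2rH=3\epsilon/16.\tag{2}$$

Suppose that $\mathbf w-\frac\epsilon2\mathbf 1\in\mathcal P_k(\mathbf v+\frac\epsilon2\mathbf 1)$. Every index $i$ with positive coefficient in the formula for $\lambda_k^*$ satisfies $\|\mathbf v^i-\mathbf v\|_\infty\le\epsilon/8+\epsilon/16=3\epsilon/16$. In particular $\mathbf v^i\le\mathbf v+\frac\epsilon2\mathbf 1$, so Property 3 gives $\mathbf w-\frac\epsilon2\mathbf 1\in\mathcal P_k(\mathbf v^i)$. Therefore

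$$(\ell_k^i)^\top(\mathbf w-\mathbf v)\ge\epsilon/2+(\ell_k^i)^\top(\mathbf v^i-\mathbf v)\ge5\epsilon/16.$$

Averaging over these $i$ contradicts (2). ∎

*Proof of Theorem 4.1.* There are two ways to carry out Phase 1, and we use the cheaper one.

In the first, apply Fact 2.2 with accuracy $\epsilon/16$. Let $\pi^j$ be a Nash equilibrium of $\hat{\mathcal G}_{\Lambda^j}$, and let $\hat{\mathbf V}_k^j$ be its return in $\hat{\mathcal G}$.

In the second, apply Fact 2.1 to each $\mathcal G_{\Lambda^j}$ with accuracy $\epsilon/16$ and failure probability $\delta'=\frac\delta2(176H/\epsilon)^{-d}$. Then estimate the returns of $\pi^j$ from $O(H^2\epsilon^{-2}\log(2NM/\delta'))$ further episodes, using Hoeffding's inequality.

In both cases Steps 1 and 2 succeed with probability at least $1-\delta$. This event does not depend on the query, and Lemma A.1 applies on it. ∎

## Appendix B: Proofs of the Lower Bounds

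Appendix B.1 constructs the one-step game and proves the inequality that determines its CCEs. Appendix B.2 embeds this game in an MOMG and hides a bonus in the transitions. Appendix B.3 counts the samples needed to rule out the bonus. Appendix B.4 treats ESR.

### B.1 The Parity-Check Game

Fix an integer $L\ge2$, and put

$$n=mL,\qquad\beta=\tfrac12(1-1/L),\qquad\rho=\beta^L,\qquad\kappa=\frac1{16NLn^2}.$$

Then $2^{-L}/4\le\rho\le2^{-L}$. Fix a length $q$ with $1\le q\le q_{\max}:=n+\lfloor n/(N-1)\rfloor$. Note that $q_{\max}\le2n$.

**Positions.** A *string* is an element of $\{\pm1\}^q$. Each position $t$ has a *checker* $\chi(t)\in[N]$. For $t\le n$, the checker cycles through $1,\dots,N-1$. For $t>n$, the checker is player $N$.

The *data positions* of player $k$ are $D_k=\{t\le q:\chi(t)\ne k\}$. We have $|D_k|\le n$. This is clear for $k=N$, and every other player checks at least $\lfloor n/(N-1)\rfloor$ of the positions $1,\dots,q_{\max}$.

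If $t$ is the $((j-1)m+i)$-th element of $D_k$, where $i\in[m]$, we say that $t$ has *coordinate* $i_k(t)=i$ and *level* $j_k(t)=j$. With $J(t)=\min\{\lceil t/m\rceil,L\}$,

$$j_k(t)\le J(t)\quad(t\in D_k),\qquad j_N(t)=J(t)\quad(t\in D_N).\tag{3}$$

**Decoding.** For player $k$, a string $y$ encodes a point $Z_k(y)\in(-1,1)^m$, and one threshold for each $t\in D_k$:

$$Z_{k,i}(y)=\sum_{t\in D_k:\ i_k(t)=i}y_t\beta^{j_k(t)},\qquad\tau_{k,t}(y)=\sum_{\substack{t'\in D_k,\ t'<t\\ i_k(t')=i_k(t)}}y_{t'}\beta^{j_k(t')}.$$

The threshold $\tau_{k,t}(y)$ depends only on the entries before position $t$. If $t$ has coordinate $i$ and level $j$, then

$$y_t\big(Z_{k,i}(y)-\tau_{k,t}(y)\big)\ge\beta^j-\sum_{l>j}\beta^l=\beta^j\,\frac{1-2\beta}{1-\beta}\ge\frac{\beta^j}L.\tag{4}$$

**Codewords.** For a profile of strings $a=(a_1,\dots,a_N)$, let $\bar a_k$ be the entrywise product of the strings $a_l$ with $l\ne k$. The profile *passes check $t$* if $\prod_ka_{k,t}=1$. A *codeword* is a profile $c$ that passes every check, so that $\bar c_k=c_k$ for all $k$. There are $2^{(N-1)q}$ codewords, and $c_{-N}$ determines $c$.

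**Payoffs.** Each player has a *type* $z\in\mathbb R^m$. At a profile of strings, player $k$ receives $u_k^z(a)=R_k^z(a)-F_k(a)$. The score is

$$R_k^z(a)=\frac1n\sum_{t\in D_k}\Big[\operatorname{sgn}\big(Z_{k,i}(a_k)-\tau_{k,t}(\bar a_k)\big)-\bar a_{k,t}\Big]\big(z_i-\tau_{k,t}(\bar a_k)\big),$$

where $i=i_k(t)$ and $\operatorname{sgn}0=1$. If $t$ is the first check that $a$ fails, its checker pays the fine $F_{\chi(t)}(a)=w_t$, where

$$w_t=8\kappa\,\beta^{J(t)}(2n+1-t),\qquad1\le t\le2n+1.$$

All other fines are zero. The sequence $w_t$ is nonnegative and decreasing. For $t\le2n$,

$$w_t\le\frac{\beta^{J(t)}}{NLn},\qquad w_t-w_{t+1}\ge8\kappa\beta^{J(t)}.\tag{5}$$

Player $N$ also has *outside options*. If it plays one, it receives $-\rho$ and every other player receives $0$.

**Lemma B.1 (Total gain at a wrong profile).** *Fix a codeword $c$ and give each player $k$ the type $Z_k(c_k)$. Let*

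$$\Gamma(a)=\sum_{k=1}^N\big[u_k(c_k,a_{-k})-u_k(a)\big].$$

*Then $\Gamma(c)=u_N(c)=0$, and every profile $a\ne c$ satisfies*

$$\Gamma(a)\ge\kappa\max\{\rho,\ u_N(a)\}.$$

*Proof.* By (4), every bracket in $R_k(a)$ vanishes when $a_k=\bar a_k$. Hence $u_N(c)=0$, and $\Gamma(c)=0$ is immediate.

The thresholds in $R_k$ do not depend on $a_k$. When player $k$ plays $c_k$, the sign in each summand equals the sign of the factor that it multiplies. Thus, against any strings of the other players, *$c_k$ maximizes every summand of $R_k$ and makes it nonnegative*.

*Step 1: outside options.* Suppose that $a_N$ is an outside option. The terms of $\Gamma(a)$ with $k<N$ vanish. By switching to $c_N$, player $N$ gets a nonnegative score and pays at most $w_{n+1}\le\rho/2$. Hence $\Gamma(a)\ge\rho/2\ge\kappa\rho$. This suffices because $u_N(a)<0$.

From now on, $a\ne c$ is a profile of strings. Let $t$ be the first position at which some $a_k$ differs from $c_k$, and put $\theta=\beta^{J(t)}\ge\rho$. It suffices to prove that $\Gamma(a)\ge8\kappa\theta$ and $u_N(a)\le8\theta$. The profile $a$ and all profiles $(c_k,a_{-k})$ pass the checks before $t$, so every fine at these profiles is at most $w_t$.

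*Step 2: a data entry is wrong.* Suppose that $a_{k,t}\ne c_{k,t}$ for some $k\ne\chi(t)$. The strings $a_k$, $\bar a_k$ and $c_k$ agree before $t$, so they give the same threshold $\tau=\tau_{k,t}$. By (4), the sign in summand $t$ of $R_k$ is $a_{k,t}$ when player $k$ plays $a_k$, and $c_{k,t}$ when it plays $c_k$. By (3) and (4), switching to $c_k$ raises its score by at least

$$\frac2n\,\big|Z_{k,i_k(t)}(c_k)-\tau\big|\ge\frac{2\theta}{Ln}.$$

No player's score decreases when it switches to its own string in $c$. Therefore (5) gives

$$\Gamma(a)\ge\frac{2\theta}{Ln}-Nw_t\ge\frac\theta{Ln}\ge8\kappa\theta.$$

*Step 3: only the checker is wrong.* Otherwise, $\chi(t)$ is the only player whose entry at $t$ is wrong. Then $t$ is the first failed check of $a$, and also of $(c_k,a_{-k})$ for each $k\ne\chi(t)$. These players pay no fine before or after switching. The checker pays $w_t$ at $a$. After it switches, check $t$ passes, so it pays at most $w_{t+1}$. Again no score decreases, and (5) gives $\Gamma(a)\ge w_t-w_{t+1}\ge8\kappa\theta$.

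*Step 4: the payoff of player $N$.* Put $z=Z_N(c_N)$ and $z'=Z_N(\bar a_N)$. The strings $c_N$ and $\bar a_N$ agree before $t$, so (3) gives

$$\|z-z'\|_\infty\le2\sum_{j\ge J(t)}\beta^j\le4\theta.$$

By (4), each summand of $R_N(c_N,a_{-N})$ has the form $[\operatorname{sgn}(z_i-\tau)-\operatorname{sgn}(z_i'-\tau)](z_i-\tau)$. It vanishes unless $\tau$ lies between $z_i$ and $z_i'$, and then it is at most $2|z_i-z_i'|\le8\theta$. There are at most $n$ summands, so $u_N(a)\le R_N(c_N,a_{-N})\le8\theta$. ∎

### B.2 The Family of Markov Games

**Parameters.** Assume (1). Let $L$ be the largest integer with

$$2^LL^3\le\frac{H}{2^{21}(NM)^3\epsilon}.\tag{6}$$

Then $L\ge2$ and $L+1\le\log_2(H/\epsilon)$. By maximality, $2^L\ge Q$, so $\rho\le1/Q$.

Let $q=\min\{\lfloor\log_2(A/2)\rfloor,q_{\max}\}$. In the first case, $2^q>A/4$. In the second, $(N-1)q\ge Nn-N=dL-N$. In both cases there are at least $K$ codewords.

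Player $N$ has the $2^q$ strings and $B=A-2^q\ge A/2$ outside options. Every other player has $A$ actions labelled by strings, with each string used at least once. We identify these actions with their labels.

**Vector payoffs.** A *chart* is a tuple of affine maps $\zeta_k:\Delta_M\to\mathbb R^m$ with $\|\zeta_k(\mathbf e_i)\|_1\le3m$ at every vertex $\mathbf e_i$. Fix a chart. The payoff $u_k^z(a)$ is affine in $z$. Its constant term has absolute value at most $3$, and each coefficient has absolute value at most $2L/n=2/m$. Define

$$U_{k,i}(a)=u_k^{\zeta_k(\mathbf e_i)}(a)\in[-9,9],\qquad i\in[M].$$

Then $\lambda^\top U_k(a)=u_k^{\zeta_k(\lambda)}(a)$ for all $\lambda\in\Delta_M$.

**The base game $\mathcal G^0$.** Put $H_0=\lfloor H/4\rfloor\ge H/8$ and $D=\lfloor\log_2(S/4)\rfloor$. We use an initial state, two waiting states, a complete binary tree of depth $D$, an absorbing state $(k,i)$ for each $k\in[N]$ and $i\in[M]$, and an absorbing null state. This makes $2^{D+1}+NM+3\le S$ states.

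A *cell* is a pair consisting of a leaf and a step in $\{D+3,\dots,D+2+H_0\}$. There are $X=2^DH_0\ge SH/64$ cells. An episode runs as follows.

- The initial state leads to each waiting state with probability $1/2$.
- From the first waiting state, time-dependent transitions lead to a uniformly random cell, whatever the actions.
- In the second waiting state, player $N$ chooses at which of the steps $2,\dots,H_0+1$ to move to the root. The move is forced at the last of these steps. Player $N$ then chooses left or right until it reaches a leaf. It can thus select any cell.
- If the profile $a$ is played at a cell, the next state is $(k,i)$ with probability $\frac1{NM}\big(\frac12+\frac{U_{k,i}(a)}{40}\big)$. The null state takes the remaining probability.
- In each of the last $H_0$ steps, state $(k,i)$ pays $\mathbf e_i$ to player $k$. All other rewards are zero.

Transitions at unreachable pairs of a state and a step are fixed arbitrarily.

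Since $D+2\le\log_2S\le H-2H_0$, an absorbing state is reached by the first paying step. The scalarized value of player $k$ is therefore

$$\frac{H_0}{2NM}+\gamma\,\mathbb E\big[u_k^{\zeta_k(\lambda_k)}(a)\big],\qquad\gamma=\frac{H_0}{40NM}\ge\frac H{320NM},\tag{7}$$

where $a$ is the profile played at the cell that is reached.

**The perturbed games.** Take a cell $x$, a codeword $c$ and an outside option $b$. The game $\mathcal G^{x,c,b}$ adds $4\rho\le1$ to every coordinate of $U_N(c_{-N},b)$ at the cell $x$, and otherwise equals $\mathcal G^0$. Formula (7) remains valid, with the bonus $4\rho$ added to $u_N$ at that cell and profile.

At a cell of any of these games, each state $(k,i)$ has probability at least $1/(4NM)$, and the null state has probability at least $1/4$. Bounding relative entropy by the $\chi^2$-divergence, the original and the perturbed transition satisfy

$$\mathrm{KL}\le M\Big(\frac\rho{10NM}\Big)^2\cdot4NM+4\Big(\frac\rho{10N}\Big)^2\le\rho^2.\tag{8}$$

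We say that a query $\Lambda$ *hits* a codeword $c$ if $\|\zeta_k(\lambda_k)-Z_k(c_k)\|_\infty\le\epsilon/H$ for all $k$.

**Lemma B.2 (An answer for the base game fails after most perturbations).** *Let $\Lambda$ hit $c$, and let $\sigma$ be an $\epsilon$-CCE of $\mathcal G^0_\Lambda$.*

1. *Under $\sigma$, the profile played at the cell that is reached equals $c$ with probability at least $63/64$.*
2. *For at least $7/8$ of the cells $x$, and for every $b$, the lottery $\sigma$ is not an $\epsilon$-CCE of $\mathcal G_\Lambda^{x,c,b}$.*

*Proof.* We measure payoffs by $u_k$ at the types $Z_k(c_k)$. Replacing $\zeta_k(\lambda_k)$ by $Z_k(c_k)$ changes each payoff by at most $2\epsilon/H$. By (7), in any game of the family, every deviation from an $\epsilon$-CCE for $\Lambda$ raises the expectation of $u_k$ by at most

$$\frac\epsilon\gamma+\frac{4\epsilon}H\le\eta:=\frac{321NM\epsilon}H.$$

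We have $\kappa\rho\ge1/(64NM^2L^32^L)$ and $321\cdot64^2\le2^{21}$. Hence (6) gives $N\eta\le\kappa\rho/64$.

Let $\nu$ be the joint law under $\sigma$ of the cell that is reached and the profile played there. This law is the same in all games of the family.

Consider the deviation in which player $k$ plays $c_k$ at every cell and follows its own marginal elsewhere. Before the cell, transitions depend on the joint action only through $a_N$. For each outcome of the lottery, the deviation therefore leaves the law of the cell unchanged. Since policies are Markov, it also leaves the law of $a_{-k}$ given the cell unchanged. Its gain in $\mathcal G^0$ is thus $\mathbb E_\nu[u_k(c_k,a_{-k})-u_k(a)]$.

Summing over $k$ gives $\mathbb E_\nu\Gamma\le\kappa\rho/64$. By Lemma B.1,

$$\nu(a\ne c)\le1/64,\qquad\mathbb E_\nu[u_N(a)]\le\rho/64.$$

This proves the first claim. The bonus is collected only at profiles $a\ne c$. So in every $\mathcal G^{x,c,b}$, the expected payoff of player $N$ under $\sigma$ is at most $\rho/64+4\rho/64=5\rho/64$.

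Let $e(x)$ be the probability, averaged over the lottery, that the policy prescribes a profile other than $c$ at $x$. Under every policy, each cell is reached with probability at least $1/(2X)$. The average of $e(x)$ over cells is therefore at most $1/32$. Hence $e(x)\le1/4$ for at least $7/8$ of the cells.

Fix such a cell $x$ and any $b$. In $\mathcal G^{x,c,b}$, let player $N$ steer towards $x$ and play $b$ at every cell. For each outcome of the lottery, it reaches $x$ with probability at least $1/2$. Its expected payoff is at least

$$-\rho+4\rho\cdot\tfrac12\cdot\tfrac34=\rho/2.$$

Its gain is at least $\rho/2-5\rho/64>\eta$, which proves the second claim. ∎

### B.3 Counting Samples

**Lemma B.3.** *Fix a chart and a nonempty set $\mathcal C$ of codewords, and let $\Lambda(c)$ hit $c$ for each $c\in\mathcal C$. Suppose that a learner with budgets $T_0,T_1$ answers each query $\Lambda(c)$ correctly with probability at least $0.9$ in every game of the family. Then*

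$$T_0/|\mathcal C|+T_1\ge SHAQ^2/144.$$

*Proof.* Let $\mathbb P_c^0$ and $\mathbb P^{x,c,b}$ be the laws of the learner's entire run on the query $\Lambda(c)$, in $\mathcal G^0$ and $\mathcal G^{x,c,b}$ respectively. Let $E^{x,c,b}$ be the event that the output is not an $\epsilon$-CCE of $\mathcal G^{x,c,b}_{\Lambda(c)}$.

By assumption, $\mathbb P^{x,c,b}(E^{x,c,b})\le0.1$. By Lemma B.2, for each $c$ and $b$, the average of $\mathbb P_c^0(E^{x,c,b})$ over $x$ is at least $0.9\cdot7/8$. The total variation distance between the two laws is therefore at least $2/3$ on average over $(x,c,b)$. The inequalities of Pinsker and Jensen give

$$\sum_{x,c,b}\mathrm{KL}\big(\mathbb P_c^0\,\|\,\mathbb P^{x,c,b}\big)\ge\tfrac89X|\mathcal C|B\ge\frac{SHA|\mathcal C|}{144}.$$

By the chain rule and (8), each term on the left is at most $\rho^2$ times the expected number of plays of $(c_{-N},b)$ at $x$ under $\mathbb P_c^0$. An episode, or a simulator call, counts towards at most one triple $(x,c,b)$, because $c_{-N}$ determines $c$.

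Before the query, the law of the run does not depend on $c$, so these expected counts sum to at most $T_0$. After the query, they sum to at most $T_1$ for each $c$. The left-hand side is thus at most $\rho^2(T_0+|\mathcal C|T_1)$. The claim follows from $\rho\le1/Q$. ∎

*Proof of Theorem 5.1.* Use $\zeta_k(\lambda)_i=2m\lambda_i-1$ for $i\in[m]$. This is a chart, since $\|\zeta_k(\mathbf e_i)\|_1\le3m-2$. Each codeword $c$ is hit by the query

$$\lambda_{k,i}=\frac{1+Z_{k,i}(c_k)}{2m}\quad(i\le m),\qquad\lambda_{k,M}=1-\sum_{i\le m}\lambda_{k,i}.$$

These weights are strictly positive because $Z_k(c_k)\in(-1,1)^m$. Apply Lemma B.3 to the set of all codewords, which has at least $K$ elements. ∎

*Proof of Theorem 3.2.* For the lower bound, draw $\xi$ uniformly from $[-2,2]^d$ and use the chart $\zeta_k(\lambda)_i=\lambda_i-\frac12+\xi_{k,i}$. Fix a codeword $c$ and a largest packing of $\mathcal L$.

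A point $\Lambda$ of the packing hits $c$ whenever $\xi$ lies in the cube of side $\epsilon/H$ centered at $\big(Z_{k,i}(c_k)-\lambda_{k,i}+\frac12\big)_{k,i}$. These cubes are disjoint and lie in $[-2,2]^d$. So $c$ is hit by a point of $\mathcal L$ with probability at least $\mathsf{Pack}(\mathcal L)\,(\epsilon/(4H))^d$.

The assumption on $A$ gives $K=4^{-N}Q^d$. Hence, for some $\xi$, the number of codewords hit is at least

$$4^{-N}\Big(\frac{Q\epsilon}{4H}\Big)^d\,\mathsf{Pack}(\mathcal L)=\tilde\Omega\big(\mathsf{Pack}(\mathcal L)\big).$$

Lemma B.3 with $T_1=0$ gives the lower bound.

For the upper bound, the cubes of radius $\epsilon/H$ around a largest packing cover $\mathcal L$. Subdividing each into a number of cubes that depends only on $N$ and $M$ gives an $r$-net of $\mathcal L$ with $O(\mathsf{Pack}(\mathcal L))$ points. Learn an $(\epsilon/16)$-CCE at each point by Fact 2.1, and answer a query with the policy of the nearest point. Every deviation then gains at most $\epsilon/16+rH\le\epsilon$. ∎

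*Proof of Corollary 5.2.* For the upper bound, apply Lemma A.1 to exact Nash equilibria of the games $\mathcal G_{\Lambda^j}$ and their exact returns.

For the lower bound, take $\mathcal G^0$ with the chart from the proof of Theorem 5.1. By Lemma B.2(1), for each codeword $c$, a coverage set must contain a policy that plays $c$ at the cell reached with probability greater than $1/2$. No policy does this for two codewords, so the set has at least $K=4^{-N}Q^d$ elements. ∎

### B.4 Proof of Proposition 5.3

**Utilities.** Let $g=\lfloor(128MN^2\epsilon)^{-1/2}\rfloor$, and take $\epsilon$ small enough that $g\ge2$. Put $\alpha=1/(2Mg^2)\ge64N^2\epsilon$. Let $G=\{0,1/g,\dots,1\}^M$ and $G'=G\setminus\{\mathbf 0,\mathbf 1\}$.

The function $f(\mathbf v)=\frac1M\sum_i(v_i-v_i^2/2)$ has the tangent plane $f_{\mathbf x}(\mathbf v)=f(\mathbf v)+\|\mathbf v-\mathbf x\|_2^2/(2M)$ at $\mathbf x\in G$. For $y\in\{0,1\}^{G'}$, extended by $y_{\mathbf 0}=y_{\mathbf 1}=0$, define

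$$u_y=\min_{\mathbf x\in G}\,(f_{\mathbf x}-\alpha y_{\mathbf x}).$$

Each $u_y$ is concave, nondecreasing, and $1$-Lipschitz in the sup norm. For distinct grid points, $f_{\mathbf x'}(\mathbf x)\ge f(\mathbf x)+\alpha$. Hence $u_y(\mathbf x)=f(\mathbf x)-\alpha y_{\mathbf x}$ on $G$. In particular, $u_y(\mathbf 0)=0$ and $u_y(\mathbf 1)=1/2$.

By the Gilbert–Varshamov bound, there is a code $\mathcal Y\subseteq\{0,1\}^{G'}$ of size $Y=\min\{A,\lfloor e^{|G'|/8}\rfloor\}$ and relative distance at least $1/4$. Label the actions of each player $k<N$ by the words of $\mathcal Y$, using every word.

**Games.** The states at the second step are the points of $G$. State $\mathbf x$ pays the vector $\mathbf x$ to each player $k<N$. At the first step, nature draws a player $l<N$ and a point $\mathbf x\in G'$ uniformly.

- If $(a_l)_{\mathbf x}=0$, the next state is $\mathbf x$.
- If $(a_l)_{\mathbf x}=1$, the next state is $\mathbf 1$ with probability $2f(\mathbf x)-\alpha\in[0,1]$, and $\mathbf 0$ otherwise. This has expected utility $f(\mathbf x)-\alpha/2$ under every $u_y$.

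In the base game, all other rewards are zero. For $\mathbf y\in\mathcal Y^{N-1}$ and an action $b$, the game $(\mathbf y,b)$ also pays $\mathbf 1$ to player $N$ at the first step if the profile is $(\mathbf y,b)$. The query $\mathbf y$ gives each player $k<N$ the utility $u_{y_k}$. It gives player $N$ the mean of the coordinates.

**Analysis.** The payoff of a player $k<N$ is a sum of terms, each of which depends on one player's action. Each entry at which $a_k$ differs from $y_k$ costs it $\alpha/(2(N-1)|G'|)$. Switching from $a_k\ne y_k$ to $y_k$ therefore gains at least $\alpha/(8N)$. In an $\epsilon$-CCE, it follows that

$$\Pr(a_{-N}\ne\mathbf y)\le8N^2\epsilon/\alpha\le1/8.$$

In the game $(\mathbf y,b)$, player $N$ can thus obtain at least $7/8$ by playing $b$. So every $\epsilon$-CCE of this game plays $b$ with probability at least $7/8-\epsilon>1/2$.

Couple the learner's runs in the base game and in the game $(\mathbf y,b)$. They coincide unless the learner plays $(\mathbf y,b)$ at the first step of an episode in the base game. With $T$ episodes, it plays at most $T$ of the $AY^{N-1}$ pairs. Moreover, its answer to the query $\mathbf y$ in the base game gives probability greater than $1/2$ to at most one $b$. Averaging the success probability over $(\mathbf y,b)$ gives

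$$0.9\le\frac T{AY^{N-1}}+\frac1A.$$

Hence $T\ge AY^{N-1}/2$. Since $|G'|=\Theta(\epsilon^{-M/2})$ and $S=|G|+1$, the proposition follows. ∎
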